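\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NN}{\mathrm{NN}}

\title{Recurrence with polynomial level mappings of fixed degree $d\geq 4$
is $\AR$-complete for CLP($\R$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mesnard and Serebrenik proved that recurrence with affine level mappings is
decidable in polynomial time for linear CLP($\R$) programs, and left the
complexity of the polynomial case open. We show that for every fixed degree
the problem belongs to $\AR$, the class of the universal theory of the reals,
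even for lexicographic mappings of unrestricted depth. Already for linear
constraints, it is coNP-hard from degree two on and $\AR$-complete from degree
four on. We also extend polynomial-time synthesis to polynomial constraints and
level mappings, provided that the rules concerned have a bounded number of
variables and that the bit length of the rational coefficients sought is
counted in the input.

\medskip\noindent
{\em Keywords:} constraint logic programming -- termination -- complexity
\end{abstract}

\section{Introduction}

A standard way to prove termination of a constraint logic program is to give a
level mapping, that is, a non-negative measure of ground atoms which decreases
by at least one with each call. A program with such a mapping is called
recurrent. Recurrence is undecidable for CLP($\R$), so one restricts the shape
of the mapping and asks how hard it is to find one of that shape.

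Mesnard and Serebrenik~\cite{MS} showed that polynomial time suffices if the
constraints are linear and the mapping is affine. They observed that the
problem stays decidable, by quantifier elimination, for polynomial constraints
and polynomial mappings of a given degree, and they left its complexity open.
Written down directly, the problem is an $\exists\forall$-sentence over the
reals: there exist coefficients such that all rule instances decrease. We
answer their question and extend their theorem as follows.

\begin{enumerate}
\item For every fixed degree, the existence of a level mapping reduces in
polynomial time to the unsatisfiability of a single polynomial constraint. So
the quantifier alternation can be removed, and the problem is in $\AR$. The
same holds for lexicographic mappings in the sense of Ben-Amram and
Genaim~\cite{BG}, with or without a bound on their depth
(Theorem~\ref{thm:upper}).

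\item For every fixed degree $d\geq4$ the problem is $\AR$-complete, even for
binary programs with linear constraints and one predicate symbol. For $d=2,3$
it is coNP-hard on these programs. It is just as hard to tell the recurrent
programs from non-terminating ones, so the lower bounds apply to every sound
termination criterion that subsumes these level mappings
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:complete}).

\item Suppose that a constant bounds the number of variables in each rule
whose constraint or level mapping is non-linear. Then, in time polynomial in
the input and in $B$, one can either find a level mapping of a given polynomial
shape or establish that none has $B$-bit rational coefficients
(Theorem~\ref{thm:ptime}). The theorem of~\cite{MS} follows from the case where
there is no such rule.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} contains
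the results. Earlier work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

A {\em polynomial constraint} is a formula $\exists\tilde z\,\varphi$, where
$\varphi$ is a Boolean combination of polynomial equations and inequalities.
Polynomials are written as sums of monomials, with integer coefficients in
binary and exponents in unary. The constraint is {\em linear} if $\varphi$ is a
conjunction of linear equations and non-strict linear inequalities. Variables
range over $\R$ unless we say otherwise. We write $\|\cdot\|$ for the Euclidean
norm and compare vectors componentwise.

As in~\cite{MS}, a program $P$ is a finite set of flat rules
$p(\tilde x)\leftarrow c,q_1(\tilde y_1),\ldots,q_n(\tilde y_n)$. The arguments
are distinct variables and include the free variables of the constraint $c$. We
call $P$ {\em linear} if all its constraints are. A {\em transition} is a pair
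of ground atoms $(p(\tilde x)\theta,\,q_i(\tilde y_i)\theta)$, where $\theta$
is a solution of $c$. The set of transitions of $P$ is denoted $T_P$.

\begin{definition}
A {\em level mapping} is a function $|\cdot|$ from ground atoms to $\R$. A
program $P$ is {\em recurrent} with respect to it if $|A|\geq|A'|+1$ and
$|A'|\geq0$ for all $(A,A')\in T_P$.
\end{definition}

A recurrent program is {\em terminating}: all derivations from ground queries
are finite, whatever the selection rule~\cite{Bezem,MS}. We call $P$
{\em cyclic} if the relation $T_P$ has a cycle. A cyclic program is not
terminating.

A rule with $n$ body atoms can be replaced by $n$ {\em binary} rules, each
keeping one body atom and quantifying the variables of the others
existentially. This takes polynomial time and changes neither $T_P$ nor the
number of variables per rule. Following~\cite{MS}, we therefore assume that all
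rules have exactly one body atom.

The class $\ER$ consists of the problems that have a polynomial-time many-one
reduction to satisfiability of polynomial constraints, and $\AR$ consists of
their complements. We have
$\mathrm{coNP}\subseteq\AR\subseteq\mathrm{PSPACE}$~\cite{Canny}.

We use two consequences of effective quantifier
elimination~\cite[Theorem~14.16]{BPR}. First, satisfiability of polynomial
constraints with a fixed number of variables is decidable in polynomial time.
Second, let $\Phi(\varepsilon)$ be a polynomial constraint with one free
variable, at most $n\geq1$ quantified variables, degrees at most $D\geq2$ and
coefficients of at most $\tau\geq1$ bits. Then $\Phi$ is equivalent to a
quantifier-free formula whose integer coefficients have $\tau D^{O(n)}$ bits.

\begin{lemma}
\label{lem:small}
There is an absolute integer constant $\gamma$ such that, for every $\Phi$ as
above, the truth value of $\Phi(\varepsilon)$ is constant on the interval
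$0<\varepsilon\leq2^{-\tau D^{\gamma n}}$.
\end{lemma}

\begin{proof}
The truth value can change only at a root of a non-zero polynomial of the
quantifier-free formula. By Cauchy's bound, the non-zero roots of a non-zero
polynomial with $\sigma$-bit integer coefficients exceed $2^{-\sigma-1}$ in
absolute value.
\end{proof}

\section{Plm-recurrent programs}
\label{sec:main}

We now turn to polynomial level mappings (plm).

\begin{definition}
A {\em template} assigns to each predicate symbol $p$ a finite list of
monomials $g_{p,1},g_{p,2},\ldots$ in the arguments of $p$. Let $m\geq1$ be the
total length of these lists. Each $\mu\in\R^m$ defines the level mapping
\[
|p(\tilde x)|_\mu=\sum_i\mu_{p,i}\,g_{p,i}(\tilde x).
\]
The {\em template of degree $d$} lists all monomials of degree at most $d$. A
program is {\em plm-recurrent of degree $d$}, or {\em $d$-recurrent} for short,
if it is recurrent with respect to a mapping from this template.
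\end{definition}

For fixed $d$ this template has polynomial size. The $1$-recurrent programs are
the alm-recurrent programs of~\cite{MS}.

\begin{example}
\label{ex:quad}
Consider the linear program
\[
p(x,y)\leftarrow x'=x+y,\ y'=y-1,\ x'\geq0,\ p(x',y').
\]
An affine mapping $\mu_0+\mu_1x+\mu_2y$ decreases by $\mu_2-\mu_1y$. This
forces $\mu_1=0$ and $\mu_2\geq1$, and then the mapping is unbounded below on
the body. So the program is not $1$-recurrent. It is $2$-recurrent with respect
to $|p(x,y)|=2x+(y+1)^2$.
\end{example}

Given a template, let $\langle A\rangle\in\R^m$ be the vector such that
$|A|_\mu=\mu\cdot\langle A\rangle$ for all $\mu$. For a transition $t=(A,A')$
and a set $W\subseteq T_P$ we put
\begin{gather*}
a(t)=\langle A\rangle-\langle A'\rangle,\qquad b(t)=\langle A'\rangle,\\
K(W)=\{\mu\in\R^m\mid \mu\cdot a(t)\geq0\text{ and }\mu\cdot b(t)\geq0
\text{ for all }t\in W\}.
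\end{gather*}
The convex cone $K(W)$ describes the mappings that are non-negative and
non-increasing on $W$.

\begin{definition}
\label{def:lex}
A {\em lexicographic mapping of depth $k$} for $P$ is a tuple
$(\mu_1,\ldots,\mu_k)$ of vectors of $\R^m$ such that every $t\in T_P$ has an
{\em index} $i\leq k$ with $\mu_1,\ldots,\mu_i\in K(\{t\})$ and
$\mu_i\cdot a(t)\geq1$.
\end{definition}

Depth $1$ is recurrence, and the depth can always be increased by appending
zero vectors. A mapping of any depth excludes infinite chains in $T_P$, and in
particular cycles: the component of the least index that occurs infinitely
often would tend to $-\infty$ while staying non-negative. This is the notion of
termination used for imperative programs, although for $k>1$ it need not make
all CLP derivations finite. Definition~\ref{def:lex} is the polynomial version
of the one in~\cite{BG}, where non-negativity is required of $A$ rather than
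$A'$. Theorem~\ref{thm:upper} and its proof also hold for that convention, with
$b(t)=\langle A\rangle$.

\subsection{The upper bound}

\begin{theorem}
\label{thm:upper}
Given a CLP($\R$) program $P$ with polynomial constraints, a template and an
integer $k\geq1$, one can compute in polynomial time a polynomial constraint
$U_P$ which is unsatisfiable if and only if $P$ has a lexicographic mapping of
depth $k$ from the template. Moreover, if $P$ has such a mapping of some depth,
then it has one of depth $m$.

Hence, for every fixed $d$, both $d$-recurrence and the existence of a
lexicographic mapping of degree $d$, of given or of arbitrary depth, are in
$\AR$.
\end{theorem}

In~\cite{MS}, duality is used to obtain a constraint whose solutions describe
the level mappings. The solutions of $U_P$ describe instead a few transitions
that rule out all mappings.

\begin{definition}
Let $n_s=1+sm$. An {\em $\varepsilon$-refutation of depth $k$} consists of
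transitions $t_1,\ldots,t_{n_k}$, not necessarily distinct, and real numbers
$\lambda_{s,i},\lambda'_{s,i}\geq0$ such that
\begin{equation}
\label{eq:ref}
\Bigl\|\,\sum_{i=1}^{n_s}a(t_i)+
\sum_{i=1}^{n_{s+1}}\bigl(\lambda_{s,i}\,a(t_i)+\lambda'_{s,i}\,b(t_i)\bigr)
\Bigr\|\leq\varepsilon\qquad(0\leq s<k).
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:dual}
Fix a program $P$ and a template.
\begin{enumerate}
\item[(a)] $P$ has no lexicographic mapping of depth $k$ if and only if it has
an $\varepsilon$-refutation of depth $k$ for every $\varepsilon>0$.
\item[(b)] If $P$ has no lexicographic mapping of depth $m$, it has none of any
depth.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em A greedy sequence.} We define vectors $f_1,f_2,\ldots\in\R^m$ by
induction. Given $f_1,\ldots,f_j$, where $j\geq0$, put
\[
W_j(\delta)=\{t\in T_P\mid f_i\cdot a(t)<\delta\text{ for }1\leq i\leq j\}
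\qquad(\delta>0).
\]
As $\delta$ decreases, $W_j(\delta)$ shrinks and $K(W_j(\delta))$ grows. Choose
$\delta_j>0$ so that the linear span $L_j$ of $K(W_j(\delta_j))$ has the
largest possible dimension. Then $K(W_j(\delta))\subseteq L_j$ for all
$\delta>0$. Choose a basis of $L_j$ inside $K(W_j(\delta_j))$, and let
$f_{j+1}$ be the sum of its elements. Thus $f_{j+1}\in K(W_j(\delta_j))$.
Since $W_{j+1}(\delta)\subseteq W_j(\delta)$, we have $L_j\subseteq L_{j+1}$.

Let $\delta\leq\delta_j$ and $t\in W_{j+1}(\delta)$. The scalar products of
$a(t)$ with the basis vectors are non-negative and have sum less than $\delta$,
so each lies in $[0,\delta)$. The coordinates of $g\in L_j$ in this basis are
bounded by a constant times $\|g\|$. Therefore, for every $\eta>0$ and all
sufficiently small $\delta$,
\begin{equation}
\label{eq:stall}
g\cdot a(t)\leq\eta\|g\|\qquad
\text{for all }g\in L_j\text{ and }t\in W_{j+1}(\delta).
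\end{equation}

Suppose that $W_k(\delta)$ is empty for some $\delta$. We may assume that
$\delta\leq\delta_0,\ldots,\delta_{k-1}$. For $t\in T_P$, let $i\leq k$ be
least with $t\notin W_i(\delta)$. Then $f_i\cdot a(t)\geq\delta$. For
$1\leq j\leq i$ we have $t\in W_{j-1}(\delta_{j-1})$, and so $f_j\in K(\{t\})$.
Hence $(f_1/\delta,\ldots,f_k/\delta)$ is a lexicographic mapping. We have
shown:
\begin{equation}
\label{eq:nonempty}
\text{if there is no mapping of depth $k$, then }
W_k(\delta)\neq\varnothing\text{ for all }\delta>0.
\end{equation}

{\em Part (a), ``only if''.} Let $\varepsilon>0$ and take $\eta>0$ with
$n_k\eta<\varepsilon$. Fix $\delta$ such that (\ref{eq:stall}) holds for all
$j<k$, and write $W_j$ for $W_j(\delta)$. By (\ref{eq:nonempty}) we can pick
$t_1\in W_k$.

Assume that $s<k$ and that $t_1,\ldots,t_{n_s}\in W_{k-s}$ have been chosen.
Put $j=k-s-1$ and $w=\sum_{i\leq n_s}a(t_i)$. Let $\Gamma$ be the convex cone
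generated by the vectors $a(t)$ and $b(t)$ with $t\in W_j$. Let $g$ be the
point of least norm in the closure of $w+\Gamma$, so that $g\cdot(x-g)\geq0$
for every $x$ in this closure. Taking $x=g+a(t)$ and $x=g+b(t)$ for $t\in W_j$
shows that $g\in K(W_j)\subseteq L_j$. Taking $x=w$ and using (\ref{eq:stall})
gives
\[
\|g\|^2\leq g\cdot w\leq n_s\eta\|g\|.
\]
So $\|g\|<\varepsilon$, and some $y\in\Gamma$ satisfies $\|w+y\|<\varepsilon$.
By Carath\'eodory's theorem, $y$ is a non-negative combination of at most $m$
generators of $\Gamma$. We append the corresponding transitions to our
sequence, together with copies of $t_1$ if there are fewer than $m$. Now
$t_1,\ldots,t_{n_{s+1}}\in W_{k-s-1}$ and (\ref{eq:ref}) holds for $s$. After
$k$ steps we have a refutation.

{\em Part (a), ``if''.} Suppose that $(\mu_1,\ldots,\mu_k)$ is a lexicographic
mapping, and take an $\varepsilon$-refutation with $\varepsilon\|\mu_i\|<1$ for
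all $i$. Let $T_j$ be the set of transitions $t$ with $\mu_i\cdot a(t)<1$ for
all $i\leq j$. Any index of a member of $T_j$ exceeds $j$. Hence
$T_k=\varnothing$, and $\mu_{j+1}\in K(T_j)$ for $j<k$.

We show by induction on $j$ that $t_1,\ldots,t_{n_{k-j}}\in T_j$. This is clear
for $j=0$. Assume it for some $j<k$, put $s=k-j-1$, and take the scalar product
of $\mu_{j+1}$ with the vector in (\ref{eq:ref}). All terms are non-negative
and their sum is less than $1$. So $\mu_{j+1}\cdot a(t_i)<1$ for $i\leq n_s$,
which is the claim for $j+1$. For $j=k$ we get $t_1\in T_k$, a contradiction.

{\em Part (b).} Put $L_{-1}=\{0\}$. The $m+1$ inclusions
$L_{-1}\subseteq L_0\subseteq\cdots\subseteq L_m$ cannot all be strict, so
$L_j=L_{j-1}$ for some $j$ with $0\leq j\leq m$. Suppose that
$(\mu_1,\ldots,\mu_k)$ is a lexicographic mapping, and take $\eta>0$ with
$\eta\|\mu_i\|<1$ for all $i$. For small $\delta$, the set $W=W_j(\delta)$
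satisfies $g\cdot a(t)\leq\eta\|g\|$ for all $g\in L_j$ and $t\in W$. This is
trivial if $j=0$, and is (\ref{eq:stall}) for $j-1$ otherwise. The set $W$
contains $W_m(\delta)$, so it is non-empty by (\ref{eq:nonempty}). Choose an
index for each member of $W$, and let $i$ be the least one chosen, say for $t$.
Then $\mu_i\in K(W)\subseteq L_j$, and
$1\leq\mu_i\cdot a(t)\leq\eta\|\mu_i\|<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The depth bound is Lemma~\ref{lem:dual}(b), so we may replace $k$ by
$\min(k,m)$. For $1\leq i\leq n_k$, introduce $m$-tuples of variables
$\tilde a_i$ and $\tilde b_i$. They stand for $a(t_i)$ and $b(t_i)$, which we
express by the disjunction, over all rules
$p(\tilde x)\leftarrow c,q(\tilde y)$ of $P$, of
\[
\exists\tilde x\,\exists\tilde y\,\bigl(c\ \wedge\
\tilde a_i=\langle p(\tilde x)\rangle-\langle q(\tilde y)\rangle\ \wedge\
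\tilde b_i=\langle q(\tilde y)\rangle\bigr).
\]
Add the sign conditions on the multipliers and the squares of the inequalities
(\ref{eq:ref}), and quantify all variables except $\varepsilon$ existentially.
After renaming and moving the quantifiers to the front, we have a polynomial
constraint $\Phi(\varepsilon)$ of polynomial size. For $\varepsilon>0$ it says
that an $\varepsilon$-refutation of depth $k$ exists.

Let $n,D,\tau$ be the parameters of $\Phi$ in Lemma~\ref{lem:small}. The least
$N$ with $2^N\geq\tau D^{\gamma n}$ is polynomially bounded. Define $U_P$ as
\[
2\varepsilon_0=1\ \wedge\ \bigwedge_{i<N}\varepsilon_{i+1}=\varepsilon_i^2\
\wedge\ \Phi(\varepsilon_N).
\]
This constraint is satisfiable if and only if $\Phi(2^{-2^N})$ holds. An
$\varepsilon$-refutation remains one when $\varepsilon$ is increased. So, by
Lemma~\ref{lem:small}, $U_P$ is satisfiable if and only if $\Phi(\varepsilon)$
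holds for all $\varepsilon>0$. We conclude by Lemma~\ref{lem:dual}(a).
\end{proof}

\begin{example}
\label{ex:eps}
One cannot simply take $\varepsilon=0$. Consider
\[
p(x)\leftarrow x\geq1,\ x(x-y)=1,\ p(y)
\]
with the affine template $(1,x)$. Here $a(t)=(0,1/x)$. Any transition with
$x\geq1/\varepsilon$ gives an $\varepsilon$-refutation of depth $1$ with all
multipliers zero, so the program is not $1$-recurrent. Yet every finite set of
transitions is ranked by a large multiple of $x$. The program is $2$-recurrent,
because $x^2-y^2=2-1/x^2\geq1$.
\end{example}

\subsection{The lower bound}

For polynomial constraints, Theorem~\ref{thm:upper} is optimal in every degree
for a trivial reason: the program $p\leftarrow c,p$, with $c$ a closed
constraint, is recurrent exactly when $c$ is unsatisfiable. We now consider
linear programs, for which constraint solving is easy. We compare their
$d$-recurrence with the following problem.

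\begin{definition}
An instance of $\NN_d$ ({\em parametric non-negativity}) consists of polyhedra
$Q_1,\ldots,Q_r$ in a common space, given by non-strict linear inequalities
with integer coefficients, and integer polynomials $g_{j,\kappa}$ of degree at
most $d$, where $1\leq j\leq r$ and $0\leq\kappa\leq\ell$. It is {\em feasible}
if there are reals $\nu_1,\ldots,\nu_\ell$ such that, for every $j$,
\[
g_{j,0}+\nu_1g_{j,1}+\cdots+\nu_\ell\,g_{j,\ell}\geq0\quad\text{on }Q_j.
\]
\end{definition}

Semidefinite and copositive feasibility are special cases of $\NN_2$: take
quadratic forms, and let $Q_1$ be the whole space or the non-negative orthant.

\begin{theorem}
\label{thm:lower}
Fix $d\geq2$. From an instance $I$ of $\NN_d$ one can compute in polynomial
time a linear binary program $P_I$ with one predicate symbol such that:
\begin{enumerate}
\item[(a)] $P_I$ is $d$-recurrent if and only if $I$ is feasible;
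\item[(b)] if $\ell=0$ and $I$ is infeasible, then $P_I$ is cyclic.
\end{enumerate}
Consequently, $d$-recurrence of linear programs and $\NN_d$ are equivalent
under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
The $d$-recurrence of a linear program is an instance of $\NN_d$, with two
conditions per rule on the polyhedron in all the variables of that rule. So the
last statement follows from (a).

{\em Normal form.} Delete the empty polyhedra, using linear programming. Write
each variable and each parameter as a difference of two non-negative ones. We
still denote the number of parameters by $\ell$, and now
$Q_j=\{z\in\R^n\mid z\geq0,\ A_jz\geq b_j\}$. Put
\[
C_j=\{(z_0,z)\geq0\mid A_jz\geq z_0b_j\},\qquad
G_{j,\kappa}(z_0,z)=z_0^d\,g_{j,\kappa}(z/z_0).
\]
Each $G_{j,\kappa}$ is a form of degree $d$. As $Q_j\neq\varnothing$, the
points with $z_0>0$ are dense in the cone $C_j$. Hence $I$ is feasible if and
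only if there are $\nu_0>0$ and $\nu_1,\ldots,\nu_\ell\geq0$ with
\begin{equation}
\label{eq:pencil}
\sum_{\kappa=0}^{\ell}\nu_\kappa G_{j,\kappa}\geq0\quad\text{on }C_j,
\text{ for every }j.
\end{equation}

{\em The program.} A {\em block} is a tuple
$\beta=(\kappa;\beta_1,\ldots,\beta_d)$ with $0\leq\kappa\leq\ell$ and
$0\leq\beta_i\leq n$. We call $\kappa$ its {\em colour}. Choose positive
integers $h_{j,\beta}$ and $h'_{j,\beta}$ such that
\[
G_{j,\kappa}=\sum_{\beta\text{ of colour }\kappa}
(h_{j,\beta}-h'_{j,\beta})\,z_{\beta_1}\cdots z_{\beta_d}.
\]
The predicate $p$ has an argument $x_{\beta,i}$ for each block $\beta$ and each
$1\leq i\leq d$. Let $e$ be the vector with entries $1$ in the blocks of colour
$0$ and entries $0$ elsewhere, and put
\[
H_\kappa(x)=\sum_{\beta\text{ of colour }\kappa}x_{\beta,1}\cdots x_{\beta,d}.
\]
A {\em move} is one of the following linear constraints on vectors $u,v\geq0$.
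\begin{itemize}
\item {\em Idle}: $v=u$.
\item {\em Scale}, for a block $\beta$, a position $i\geq2$ and
$\sigma\in\{2,\frac12,3,\frac13\}$: $v_{\beta,1}=\sigma u_{\beta,1}$,
$v_{\beta,i}=u_{\beta,i}/\sigma$, and $v$ agrees with $u$ elsewhere.
\item {\em Transfer}: all the entries $u_{\beta,i}$ and $v_{\beta,i}$ with
$i\geq2$ have one common value, and for each colour the sums of $u_{\beta,1}$
and of $v_{\beta,1}$ over the blocks of that colour are equal.
\item {\em Test}, for each $j$: there is $(z_0,\ldots,z_n)\in C_j$ such that,
for all $\beta$ and all $i\geq2$,
\[
u_{\beta,1}=h_{j,\beta}\,z_{\beta_1},\qquad
v_{\beta,1}=h'_{j,\beta}\,z_{\beta_1},\qquad
u_{\beta,i}=v_{\beta,i}=z_{\beta_i}.
\]
\end{itemize}
The first three kinds preserve every $H_\kappa$. For a test,
$H_\kappa(u)-H_\kappa(v)=G_{j,\kappa}(z_0,\ldots,z_n)$. For each move $M$, the
program $P_I$ has the rule
\[
p(x)\leftarrow\exists u\,\exists v\,
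\bigl(M(u,v)\wedge x=u+e\wedge0\leq y\leq v\bigr),\ p(y).
\]
Since $d$ is fixed, $P_I$ is computable in polynomial time. Write
$u\Rightarrow y$ if some move relates $u$ to a vector $v$ with $0\leq y\leq v$.
The transitions are exactly the pairs $(p(u+e),p(y))$ with $u\Rightarrow y$.
Moves are homogeneous, so $u\Rightarrow y$ implies $su\Rightarrow sy$ for all
$s>0$.

{\em Part (a), ``if''.} Take a solution of (\ref{eq:pencil}) with $\nu_0=1$,
and let $H=\sum_\kappa\nu_\kappa H_\kappa$. On non-negative vectors, $H$ is
non-negative and monotone, and $H(u+e)\geq H(u)+1$. No move increases $H$.
Hence $P_I$ is recurrent with respect to $|p(x)|=H(x)$.

{\em Part (a), ``only if''.} Let $P_I$ be recurrent with respect to a
polynomial $f$ of degree at most $d$, and let $F$ be the homogeneous component
of $f$ of degree $d$. If $u\Rightarrow y$, then $f(su+e)\geq f(sy)\geq0$ for
all $s>0$. Dividing by $s^d$ and letting $s\to\infty$, we get
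\begin{equation}
\label{eq:top}
F(u)\geq F(y)\geq0.
\end{equation}
The inverse of a scale move is a scale move. So $F$ is invariant under these
linear maps on the non-negative orthant, and hence as a polynomial. It follows
that $x_{\beta,1},\ldots,x_{\beta,d}$ have equal exponents in each monomial of
$F$, for every $\beta$. As $F$ is a form of degree $d$,
\[
F=\sum_\beta c_\beta\,x_{\beta,1}\cdots x_{\beta,d}
\]
for some reals $c_\beta$. Let $u^\beta$ be the vector with entry $1$ at
$(\beta,1)$ and at all positions $i\geq2$ of all blocks, and $0$ elsewhere.
Then $F(u^\beta)=c_\beta$. A transfer relates $u^\beta$ to $u^{\beta'}$
whenever $\beta$ and $\beta'$ have the same colour. By (\ref{eq:top}),
$c_\beta$ is a non-negative number $\nu_\kappa$ that depends only on the colour
$\kappa$. So $F=\sum_\kappa\nu_\kappa H_\kappa$, and (\ref{eq:top}) for the
tests gives (\ref{eq:pencil}).

It remains to show that $\nu_0\neq0$. Let $f_0$ be the restriction of $f$ to
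the subspace on which all blocks of non-zero colour vanish. This subspace
contains $e$ and is preserved by the scale moves. Since $0\Rightarrow0$, we
have $f_0(e)\geq f_0(0)+1$. So the degree $d'$ of $f_0$ satisfies
$1\leq d'\leq d$. The argument above, with division by $s^{d'}$, shows that the
leading form of $f_0$ is invariant under the scale moves. Its monomials then
have degree divisible by $d$, so $d'=d$. The leading form is therefore
$\nu_0H_0$, and it is not zero.

{\em Part (b).} Now there is one colour. Write $H=H_0$, and call a vector
{\em positive} if all its entries are. We claim that if $u$ and $w$ are
positive and $H(u)>H(w)$, then there is a chain
$u\Rightarrow\cdots\Rightarrow w$ of positive vectors.

Choose $\rho>1$ with $\rho^{2(d-1)}H(w)\leq H(u)$. The products of integer
powers of $2$ and $3$ are dense in the positive reals. So scale moves take $u$
to some $u'$, and $w$ to some $w'$, with $u'_{\beta,i}\in[1,\rho]$ and
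$w'_{\beta,i}\in[1/\rho,1]$ for all $\beta$ and all $i\geq2$. Then
\[
\sum_\beta u'_{\beta,1}\ \geq\ \rho^{-(d-1)}H(u)\ \geq\ \rho^{d-1}H(w)\ \geq\
\sum_\beta w'_{\beta,1}.
\]
One $\Rightarrow$-step with the idle move lowers the entries $u'_{\beta,i}$,
$i\geq2$, to $1$. A transfer relates the result to a vector $v\geq w'$, so one
more step reaches $w'$. The inverse scale moves lead from $w'$ to $w$, which
proves the claim.

As $I$ is infeasible, one of the original polynomials is negative at a point of
its polyhedron. Write the coordinates of this point as differences of positive
numbers and take $z_0=1$. This gives a positive point of some $C_j$ at which
$G_{j,0}<0$. The corresponding test relates positive vectors $u$ and $v$ with
$H(v)>H(u)$. Choose $\lambda>1$ with $H(v)>H(\lambda u)$. By the claim, there
is a chain of positive vectors
\[
u=u_0\Rightarrow u_1=v\Rightarrow\cdots\Rightarrow u_L=\lambda u.
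\]
Choose $1=\theta_0>\theta_1>\cdots>\theta_L=1/\lambda$, and then $s>0$ so large
that $s(\theta_i-\theta_{i+1})u_{i+1}\geq e$ for all $i<L$. Put
$x_i=s\theta_iu_i+e$. Then
\[
x_i-e\ \Rightarrow\ s\theta_iu_{i+1}\ \geq\ x_{i+1}\ \geq\ 0,
\]
so $(p(x_i),p(x_{i+1}))$ is a transition. Since $x_L=su+e=x_0$, these
transitions form a cycle.
\end{proof}

Without parameters, $\NN_2$ is coNP-hard, since it contains the copositivity
test~\cite{MK}. For degree four we need the next lemma. It follows from a
result of Bl\"aser, Dutta and Jindal on biquadratic forms~\cite{BDJ}. We
include a short proof, based on repeated squaring as in~\cite{SS}.

\begin{lemma}
\label{lem:quartic}
$\NN_4$ with $\ell=0$ is $\AR$-hard.
\end{lemma}

\begin{proof}
It is $\ER$-complete to decide whether a system of equations of the forms
$x=1$, $x+y=z$ and $xy=1$ has a solution in the box $[\frac12,2]^n$~\cite{AAM}.
Let $q$ be the sum of the squared differences of the two sides of the
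equations. If there is no solution, $q$ has a positive minimum on the box.
Apply Lemma~\ref{lem:small} to the constraint saying that $q\leq\varepsilon$
somewhere on the box. It gives a polynomially bounded $N\geq1$, computable from
the system, such that this minimum then exceeds $2^{-2^N}$.

Let $y_0=\frac14$, let $y_1,\ldots,y_N$ range over $[0,\frac14]$, and put
$r_i=y_i-y_{i-1}^2$ and $\bar y_i=4^{-2^i}$. We have
$|y_i-\bar y_i|\leq|r_i|+\frac12|y_{i-1}-\bar y_{i-1}|$, and therefore
$y_N\leq\bar y_N+\sum_i2^{i-N}|r_i|$. By the Cauchy--Schwarz inequality,
$y_N^2\leq2\bar y_N^2+3\sum_ir_i^2$. Consider the quartic
\[
g=q+3\sum_{i=1}^Nr_i^2-y_N^2 .
\]
If the system has no solution, then $g\geq q-2\bar y_N^2\geq0$ on the product
of the two boxes. If it has one, then $g=-\bar y_N^2<0$ at that solution with
$y=\bar y$. Clearing denominators completes the reduction.
\end{proof}

\begin{corollary}
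\label{cor:complete}
Consider linear binary CLP($\R$) programs with one predicate symbol, and let
$\mathcal C$ be any class of them that contains no cyclic program.
\begin{enumerate}
\item[(a)] If $\mathcal C$ contains all the $2$-recurrent ones, membership in
$\mathcal C$ is coNP-hard.
\item[(b)] If $\mathcal C$ contains all the $4$-recurrent ones, membership in
$\mathcal C$ is $\AR$-hard.
\end{enumerate}
In particular, $d$-recurrence is coNP-hard for $d=2,3$ and $\AR$-complete for
every fixed $d\geq4$. The same holds for the existence of a lexicographic
mapping of degree $d$, of given or of arbitrary depth.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\ell=0$, in degree $2$ for (a) and in
degree $4$ for (b). Then $P_I\in\mathcal C$ if and only if $I$ is feasible, and
hardness follows from~\cite{MK} and Lemma~\ref{lem:quartic}. Membership in
$\AR$ is Theorem~\ref{thm:upper}.
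\end{proof}

The bounds for $d$-recurrence of linear programs hold over all four domains
of~\cite{MS}, namely $\R$, $\R^+$, $\Q$ and $\Q^+$. Indeed, non-negativity is a
linear constraint, and it is already imposed on all variables of $P_I$. Also,
the rational points of a rational polyhedron are dense in it, so a polynomial
level mapping is valid over $\Q$ exactly when it is valid over $\R$.

\subsection{Synthesis in polynomial time}

The programs $P_I$ apply a non-linear mapping to rules with many variables. We
now show that, if this combination is excluded, finding a mapping takes time
polynomial in the length of a valid one.

Fix a template. A rule is {\em affine} if its constraint is linear and the
monomials listed for its two predicate symbols have degree at most $1$. It is
{\em $\omega$-narrow} if it has at most $\omega$ variables, the quantified ones
included. A rational vector is {\em $B$-small} if the numerators and
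denominators of its entries are at most $2^B$ in absolute value.

\begin{theorem}
\label{thm:ptime}
Fix $\omega\geq0$. There is a polynomial-time algorithm with the following
behaviour. Its input is a CLP($\R$) program $P$ with polynomial constraints, a
template for which every rule is affine or $\omega$-narrow, and an integer
$B\geq1$ in unary. It either returns a rational vector $\mu$ such that $P$ is
recurrent with respect to $|\cdot|_\mu$, or reports correctly that no $B$-small
vector has this property.
\end{theorem}

There is no restriction on the degrees, on the number of rules and predicate
symbols, or on the number of variables in the affine rules. The vector returned
need not be $B$-small.

\begin{proof}
Let $V\subseteq\R^m$ be the set of all $\mu$ such that $P$ is recurrent with
respect to $|\cdot|_\mu$. Each rule contributes to the definition of $V$ two
conditions of the form
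\begin{equation}
\label{eq:cond}
\forall x\,\bigl(\varphi(x)\rightarrow\mu\cdot h(x)\geq r\bigr).
\end{equation}
Here $x$ lists all variables of the rule, $\varphi$ is the quantifier-free part
of its constraint, $h$ is a vector of polynomials and $r\in\{0,1\}$. So $V$ is
convex. Let $Z\subseteq V$ be the convex hull of the finitely many $B$-small
points of $V$. It is a polytope, possibly empty, whose vertices have encoding
length $O(mB)$. It can therefore be described by inequalities each of encoding
length $O(m^3B)$~\cite[Lemma~6.2.4]{GLS}.

We use the following theorem~\cite[Theorem~6.4.1]{GLS}. Given such a length
bound and a separation oracle for a polyhedron, one can find a point of the
polyhedron, or conclude that it is empty, in oracle-polynomial time. On a
rational query $\xi$, the oracle must confirm membership or return a rational
linear form that strictly separates $\xi$ from the polyhedron.

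{\em A subroutine.} Given $\xi\in\Q^m$, we show how to do one of two things in
polynomial time: establish that $\xi\in V$, or compute $\hat h\in\Q^m$ with
$\hat h\cdot\mu>\hat h\cdot\xi$ for all $\mu\in Z$.

We test each condition (\ref{eq:cond}) at $\mu=\xi$. For an affine rule this is
linear programming. For a narrow rule it is a satisfiability test in at most
$\omega$ variables. If all conditions hold, then $\xi\in V$. If a condition of
an affine rule fails, linear programming yields a rational $x$ with
$\varphi(x)$ and $\xi\cdot h(x)<r$, and we return $\hat h=h(x)$.

If a condition of a narrow rule fails, consider
\begin{equation}
\label{eq:viol}
\varphi(x)\ \wedge\ \xi\cdot h(x)\leq r-\delta\ \wedge\
\bigwedge_{i=1}^m-1\leq\delta\,h_i(x)\leq1.
\end{equation}
This is satisfiable in $x$ for all sufficiently small $\delta>0$. Since
$\omega$ is fixed, Lemma~\ref{lem:small} provides a suitable value
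$\delta=2^{-\sigma}$ with $\sigma$ polynomially bounded. Fix this value and put
\[
\eta=\frac{\delta}{2m\,(2^B+\|\xi\|_\infty)}.
\]
For each $i$ we maintain an interval for $h_i(x)$, initially
$[-1/\delta,1/\delta]$. We halve the intervals one at a time, always keeping a
half for which (\ref{eq:viol}) and the current interval conditions are
satisfiable together. After polynomially many tests, each in at most $\omega$
variables, all intervals have length at most $\eta$. Their midpoints form a
vector $\hat h$ with $\|\hat h-h(x)\|_\infty\leq\eta$ for some solution $x$ of
(\ref{eq:viol}). Every $\mu\in Z$ satisfies $\mu\cdot h(x)\geq r$ and
$\|\mu\|_\infty\leq2^B$. Hence
\[
\hat h\cdot(\mu-\xi)\ \geq\ h(x)\cdot(\mu-\xi)-m\eta\,(2^B+\|\xi\|_\infty)\
\geq\ \delta/2\ >\ 0 .
\]

{\em The algorithm.} Run the algorithm of~\cite{GLS} for $Z$, and answer its
queries with the subroutine. If a query lies in $V$, stop and return it. If the
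subroutine returns $\hat h=0$, then $Z$ is empty and we stop as well. Until one
of these events occurs, all answers are those of a correct separation oracle
for $Z$, with output of polynomial length. So the computation takes polynomial
time. If it is not stopped, it ends with a point of $Z\subseteq V$ or with the
correct conclusion that $Z$ is empty.
\end{proof}

If all rules are affine, then $V$ is a projection of the linear system of
polynomial size constructed in~\cite{MS}. If $V$ is non-empty, it thus has a
$B$-small point for a polynomial bound $B$ that can be computed from the
program. With this $B$, Theorem~\ref{thm:ptime} decides alm-recurrence in
polynomial time, which is the theorem of~\cite{MS}. If all rules are narrow,
neither a template nor a bound has to be supplied.

\begin{corollary}
\label{cor:auto}
Fix $\omega$. There is a procedure that takes as its only input a CLP($\R$)
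program $P$ with polynomial constraints and $\omega$-narrow rules, and has the
following property. If $P$ is recurrent with respect to a polynomial level
mapping of degree $d$ with $B$-small coefficients, then the procedure returns a
polynomial level mapping proving recurrence, in time polynomial in $d$, $B$ and
the size of $P$.
\end{corollary}

\begin{proof}
For $i=1,2,\ldots$, apply Theorem~\ref{thm:ptime} with the template of degree
$i$ and the bound $i$. This template has at most $(i+1)^\omega$ monomials per
predicate symbol. A mapping is returned at the latest when $i=\max(d,B,1)$.
\end{proof}

The corollary applies to Examples~\ref{ex:quad} and~\ref{ex:eps}. Note that
Theorem~\ref{thm:ptime} does not in general decide whether a mapping with
arbitrary real coefficients exists. The next example shows an obstacle to doing
so in polynomial time, already for $\omega=2$ and affine mappings.

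\begin{example}
\label{ex:sqrt}
For positive integers $a_1,\ldots,a_n,b$, consider the program
\[
\begin{array}{lll}
p_{i-1}(x)&\leftarrow&0\leq x\leq y,\ (y-x)^2=a_i,\ p_i(y)\qquad(1\leq i\leq n),\\
p_n(x)&\leftarrow&x\geq b,\ y=0,\ p_0(y).
\end{array}
\]
Put $s_i=\sqrt{a_1}+\cdots+\sqrt{a_i}$. If $s_n\geq b$, the atoms
$p_0(0),p_1(s_1),\ldots,p_n(s_n)$ form a cycle. If $s_n<b$, the program is
recurrent with respect to $|p_i(x)|=C(x+s_n-s_i)+n-i$, where
$C=(n+1)/(b-s_n)$. A decision procedure would therefore compare sums of square
roots with integers, a problem for which we know of no polynomial-time
algorithm.
\end{example}

\section{Related Works}
\label{sec:related}

The synthesis of affine level mappings by linear programming duality is due to
Sohn and Van Gelder~\cite{SVG}, and complete procedures were given
in~\cite{PR,MS}. Alias et al.~\cite{ADFG} and Ben-Amram and Genaim~\cite{BG}
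extended polynomial-time synthesis to lexicographic affine mappings for linear
constraints over the rationals. Over the integers, the affine and the
lexicographic problem are coNP-complete~\cite{BG}. See~\cite{survey} for a
survey.

The closest predecessor of Lemma~\ref{lem:dual} is~\cite{BG}. The greedy choice
of non-increasing components, the bound on the depth by a dimension, and the
use of nested finite sets of transitions as witnesses all appear there for
polyhedra. In that setting one continues with the face on which a component
does not decrease. Example~\ref{ex:eps} shows that this fails in general, since
the face may be empty although no mapping exists. This is why we use the sets
$W_j(\delta)$ and approximate witnesses. For depth one, Lemma~\ref{lem:dual}(a)
is a form of the classical theorem of the alternative for semi-infinite linear
systems~\cite{GL}. Replacing ``for all small $\varepsilon$'' by repeated
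squaring is also a known device~\cite{BC,SS}.

For polynomial ranking functions, Cousot~\cite{Cousot} uses Lagrangian
relaxation and semidefinite programming, and Chen et al.~\cite{Chen} solve
semi-algebraic systems. Neumann, Ouaknine and Worrell~\cite{NOW} show that a
terminating loop with a compact semi-algebraic guard and a continuous
semi-algebraic update has a polynomial ranking function. Zhu and
Kincaid~\cite{ZK} need no bound on the degree or depth, but their procedures
are complete only relative to a theory weaker than real arithmetic. Their
Example~3 is a loop that they do not rank, in which one variable is doubled
while another is halved and decremented. Our scale moves rest on the same
invariance of a product.

To our knowledge, the best previous upper bound for exact $d$-recurrence was
that for general $\exists\forall$-sentences over the reals. These are in
PSPACE (see~\cite{SS}), and a recent preprint places them in the counting
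hierarchy~\cite{CH}. Theorem~\ref{thm:upper} moves the problem to the first
level of the real hierarchy, and Corollary~\ref{cor:complete} shows that this
is optimal for $d\geq4$.

Cutting planes obtained from counterexamples have been used to learn Lyapunov
functions under a robustness assumption~\cite{RS}. Theorem~\ref{thm:ptime}
makes no such assumption, and the set $V$ may have empty interior. Stopping the
ellipsoid method as soon as a query is acceptable is a technique from
approximation algorithms~\cite{CFLP}.

Finally, for a single linear binary rule, the existence of an infinite chain of
real transitions was recently shown to be decidable by Karimov, Ouaknine and
Worrell~\cite{KOW}, and to be in NP by Wang and Tan~\cite{WT}. Our results
concern programs with any number of rules, for which termination is
undecidable.

\section{Conclusion}
\label{sec:conclusion}

We have determined the complexity of recurrence with polynomial level mappings
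of fixed degree for CLP($\R$). With polynomial constraints it is
$\AR$-complete in every degree. With linear constraints it is in P for degree
one~\cite{MS}, equivalent to parametric non-negativity for every higher degree,
and $\AR$-complete from degree four on. For linear constraints and degrees two
and three, we have shown it to be coNP-hard and in $\AR$, but not to be
complete for either class. Polynomial-time synthesis extends beyond the affine
case when the non-affine rules have a bounded number of variables and the
length of the rational coefficients is counted in the input.

\end{document}
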